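# Prox-regularity of self-contact and well-posedness of the elastic flow for free-ended rods and thin loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inextensible elastic rods of length one and thickness $\theta\le1$ that may touch, but not penetrate, themselves. For rods with free ends, the feasible set is shown to be uniformly prox-regular in $H^2$. For closed rods, it is prox-regular at every configuration that is not taut, that is, not critical for the thickness. A closed rod with bending energy $E$ is never taut when $\theta E^2$ is below an absolute constant. We then prove existence, uniqueness and continuous dependence for the $L^2$ gradient flow of the bending energy with hard frictionless self-contact, under a bounded Lipschitz force. For free ends the solution is global. For a closed rod that is not initially taut, it exists and is unique until the rod becomes taut. Without external force this never happens if the thickness is small in terms of the initial energy. We also identify the contact forces, and solve a discontinuous sweeping process for free-ended rods whose thickness has bounded variation and small jumps.

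**Mathematics Subject Classification.** 49J52, 34A60, 74K10, 74M15.

**Keywords and phrases.** Prox-regular set, sweeping process, self-contact, elastic flow, catching-up algorithm, complementarity system.

## 1. Introduction

Moreau's sweeping process [14] governs a state that has to remain in a set $C(t)$ and is corrected only by normal reactions:
$$-\mathrm du\in N(C(t);u(t))+f(t,u(t)).\tag{1.1}$$
Adly, Nacry and Thibault [1] proved that (1.1) is well posed in any Hilbert space, without compactness, for uniformly prox-regular sets moving with bounded variation and small jumps. To use this in mechanics, one must know that the feasible set is prox-regular. Theorem 9.1 of [1] gives a criterion for finitely many smooth inequalities, and the conclusion of that paper asks about the nondifferentiable constraints of nonsmooth mechanics.

The basic such constraint is the impenetrability of matter. For finitely many rigid discs it is prox-regular, as shown by Maury and Venel [13]. We consider it for a deformable body. Let $J=[0,1]$ (an *arc*, with free ends) or $J=\mathbb R/\mathbb Z$ (a *loop*), and let $d\ge2$. For $p=(s_1,s_2)\in J^2$, let $|p|$ be the distance in $J$ from $s_1$ to $s_2$, and put $[\gamma]_p=\gamma(s_1)-\gamma(s_2)$. The rods of thickness $\theta$ form the set
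$$R_\theta=\Big\{\gamma\in H^2(J;\mathbb R^d):\ |\gamma'|=1,\quad |\gamma''|\le\tfrac1\theta\ \text{a.e.},\quad |[\gamma]_p|\ge2\theta\ \text{ if }|p|\ge\pi\theta\Big\}.\tag{1.2}$$
This is the usual excluded-volume condition: $\gamma$ is injective and its image has reach at least $\theta$ (see [3, 4]; we only use (1.2)). The bending energy is $E(\gamma)=\frac12\int_J|\gamma''|^2$. With isotropic viscous drag and no inertia, the rod obeys
$$-\dot u(t)\in\partial(E+\psi_{R_\theta})(u(t))+f(t,u(t))\quad\text{in }L^2(J;\mathbb R^d),\tag{1.3}$$
where $\psi$ denotes the indicator function.

Much is known about the static problem. Gonzalez, Maddocks, Schuricht and von der Mosel [7] obtained minimizers. Schuricht and von der Mosel [19] derived Euler–Lagrange equations when the curvature bound is inactive, and discussed the transversality conditions that they require. Curvature bounds were treated by Schuricht [18], and critical points of ropelength by Cantarella, Fu, Kusner and Sullivan [4].

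For the evolution, the inextensible flow without contact goes back to Koiso [8]. Self-avoidance is usually imposed by a smooth repulsive potential, as in Lin and Schwetlick [10] and Bartels and Reiter [2]. Müller [15] treated graphs above a fixed obstacle, where the feasible set is convex. Krömer and Roubíček [9] proved existence for viscoelastic solids with self-contact. We know of no earlier uniqueness theorem for the motion of an elastic rod with hard self-contact.

The criterion of [1] does not reach $R_\theta$. This set has empty interior and a continuum of constraints, and the thickness is not even continuous on $H^2$ (see also [17, Sect. 6]). Moreover, in the space $L^2$ where (1.3) is posed, prox-regularity is false (Remark 5.3). Our results, for $0<\theta\le1$, are as follows.

- **Prox-regularity** (Theorem 5.2). For arcs, $R_\theta$ is uniformly prox-regular in $H^2$. For loops, it is prox-regular at each rod that is not taut. This includes every loop with $\theta E(\gamma)^2\le c_0$, where $c_0>0$ is an absolute constant.
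- **Well-posedness** (Theorems 7.1, 8.1 and 8.2). Let $f$ be bounded and Lipschitz in the state. For arcs, (1.3) has a unique global solution from every $u_0\in R_\theta$. For a non-taut loop $u_0$, it has a unique solution up to the first taut configuration. If $f=0$ and $\theta E(u_0)^2\le c_0$, this solution is global, whatever the knot type.
- **Contact forces and jumps** (Theorems 9.1 and 9.3). At non-taut rods, (1.3) is equivalent to a complementarity system. For arcs, (1.1) is well posed in $H^2$ with $C(t)=R_{\theta(t)}$, when $\theta(\cdot)$ is right continuous, bounded away from zero, and has bounded variation and small jumps.

No assumption is made on the contact set, or on the set where the curvature bound is attained.

The main step is Lemma 3.4. It turns the difference $w$ of two rods into an admissible variation, at a cost in energy and thickness of order $\|w'\|_{L^2}^2$. This norm is weak enough for the bending energy to absorb the error. The lost thickness is then recovered by sliding an arc along itself, or by moving a thin loop in the field of its own logarithmic potential.

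Sections 2 and 3 contain the tools. Section 4 verifies the constraint qualification, and Section 5 proves prox-regularity. Sections 6–8 treat (1.3), and Section 9 gives the two applications.

## 2. Notation and preliminaries

We write $x\cdot y$ for the Euclidean product, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2(J;\mathbb R^d)$, and $\|\cdot\|_q$ for the $L^q$ norm. The space $H=H^2(J;\mathbb R^d)$ has the norm $\|v\|_H^2=\|v\|^2+\|v''\|^2$. Recall that
$$\|v'\|^2\le C\big(\|v\|\,\|v''\|+\|v\|^2\big),\qquad \|v'\|_\infty\le C\|v\|_H.\tag{2.1}$$
We fix $\theta_0\in\,]0,1]$. Unless otherwise stated, $C$ denotes constants depending only on $\theta_0$ and $d$.

### 2.1. Prox-regular sets

Let $\Phi$ be a function on a Hilbert space, finite at $x$. Its proximal subdifferential $\partial\Phi(x)$ consists of the $\zeta$ such that, for some $K$,
$$\Phi(y)\ge\Phi(x)+\langle\zeta,y-x\rangle-K\|y-x\|^2\quad\text{for all $y$ near $x$}.$$
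The proximal normal cone is $N(S;x)=\partial\psi_S(x)$. A nonempty closed set $S$ is $r$-prox-regular if and only if (see [16])
$$\langle\zeta,y-x\rangle\le\tfrac1{2r}\|\zeta\|\,\|y-x\|^2\quad\text{for all }x,y\in S,\ \zeta\in N(S;x).\tag{2.2}$$
It is prox-regular at $\bar x$ if (2.2) holds, for some $r>0$, whenever $x,y$ are near $\bar x$.

**Theorem 2.1** ([1, Thm. 6.1]). *Let $C(t)$, $t\in[0,T]$, be $r$-prox-regular subsets of a Hilbert space. Assume that the Hausdorff distance between $C(s)$ and $C(t)$ is at most $\mu(]s,t])$ for $s\le t$, where $\mu$ is a positive Radon measure with $\sup_t\mu(\{t\})<r/2$. Let $f$ be measurable in $t$, of linear growth in the state and Lipschitz on bounded sets, with constants integrable in $t$. Then, for each initial value in $C(0)$, (1.1) has exactly one right continuous solution of bounded variation with $\sup_t\|u(t)-u(t^-)\|<r/2$. Moreover, $u(t)$ is the projection of $u(t^-)$ on $C(t)$.*

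### 2.2. Thickness

Put $U=\{\gamma\in W^{2,\infty}(J;\mathbb R^d):|\gamma'|=1\}$ and $F_\theta=\{p\in J^2:|p|\ge\pi\theta\}$.

**Lemma 2.2.**

(a) *If $\theta\le\rho$, then $R_\rho\subset R_\theta$.*

(b) *If $\eta\in R_\rho$ and $p\in F_\theta$, then $|[\eta]_p|^2\ge4\rho^2-\pi^2(\rho-\theta)^2$.*

(c) *Let $\gamma\in U$, $|\gamma''|\le1/\rho$ and $0\le\varepsilon\le\rho$. If $|[\gamma]_p|\ge2\rho$ whenever $|p|\ge\pi\rho+\varepsilon$, then $\gamma\in R_{\rho\cos(\varepsilon/2\rho)}$.*

*Proof.* Let $\gamma\in U$, $|\gamma''|\le1/\rho$ and $|p|\le2\pi\rho$. Let $\bar s$ be the midpoint of a shortest interval joining the two entries of $p$. On this interval, $\gamma'(s)\cdot\gamma'(\bar s)\ge\cos(|s-\bar s|/\rho)$. Integration gives Schur's classical bound
$$|[\gamma]_p|\ge2\rho\sin(|p|/2\rho).$$
For $|p|\le\pi\rho$, the right side is at least $2|p|/\pi$. For $\big||p|-\pi\rho\big|\le\varepsilon\le\pi\rho$, it is at least $2\rho\cos(\varepsilon/2\rho)$. The first fact gives (a), and the two together give (c). Assertion (b) is trivial if $|p|\ge\pi\rho$, and otherwise follows from the second fact with $\varepsilon=\pi(\rho-\theta)$. □

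The *thickness* of $\gamma$ is $\Delta(\gamma)=\sup\{\theta:\gamma\in R_\theta\}$. Thus $\gamma\in R_\theta$ if and only if $\theta\le\Delta(\gamma)$. By Schur's bound and compactness, every injective $\gamma\in U$ has positive thickness.

An $L^2$-bounded sequence in $R_\theta$ is bounded in $W^{2,\infty}$. It therefore has a subsequence converging in $C^1$, and weakly in $H$, to an element of $R_\theta$. Hence $R_\theta$ is closed in $L^2$ and in $H$. On $R_\theta$, the $L^2$ and $C^1$ topologies coincide, and $E$ is lower semicontinuous.

For $\gamma\in R_{\theta_0}$, put $P=\mathrm{Id}-\gamma'\otimes\gamma'$ and $A=\int_JP$. For a loop,
$$A\ge\tfrac34\theta_0\,\mathrm{Id}.\tag{2.3}$$
Indeed, for a unit vector $\nu$, the function $\gamma'\cdot\nu$ has mean zero and Lipschitz constant at most $1/\theta_0$. So $|\gamma'\cdot\nu|\le1/2$ on an interval of length $\theta_0$.

## 3. Preparatory results

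In this section $\theta\in[\theta_0,2]$ and $\gamma\in R_\theta$. The first lemma produces variations with prescribed stretching and bending, up to an error controlled by $L^1$ norms.

**Lemma 3.1.** *For scalar functions $g\in W^{1,\infty}(J)$ and $\varphi\in L^\infty(J)$, there is $e=e(g,\varphi)\in W^{2,\infty}(J;\mathbb R^d)$ such that*
$$\gamma'\cdot e'=g,\qquad\|e\|_\infty+\|e''-g'\gamma'-\varphi\gamma''\|_\infty\le C(\|g\|_1+\|\varphi\|_1).$$

*Proof.* Put
$$k=\int_0^1(\varphi-g)\gamma'',\qquad Q(s)=\int_0^s(\varphi-g)\gamma''-sk,\qquad e(s)=\int_0^s\big(g\gamma'+P(Q+q)\big).$$
Here $q=0$ for an arc, and $q=-A^{-1}\int_J(g\gamma'+PQ)$ for a loop. In the second case $e$ and $e'$ are periodic, because $Q(0)=Q(1)=0$.

The quantities $|k|$, $\|Q\|_\infty$, $|q|$ and $\|e\|_\infty$ are at most $C(\|g\|_1+\|\varphi\|_1)$, where (2.3) is used for $q$. Clearly $\gamma'\cdot e'=g$. Since $P\gamma''=\gamma''$,
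$$e''=g'\gamma'+\varphi\gamma''+P'(Q+q)-Pk.$$
We conclude with $|P'|\le2/\theta_0$. □

Let $V_\gamma=\{v\in W^{2,\infty}(J;\mathbb R^d):\gamma'\cdot v'=0\}$. We linearize the constraints in the curve and the thickness together.

**Definition 3.2.** The set $\mathcal T(\gamma,\theta)$ consists of the pairs $(v,\omega)\in V_\gamma\times\mathbb R$ such that, for some $a>0$,
$$|\gamma''|^2+2a\,\gamma''\cdot v''\le\theta^{-2}-2a\omega\theta^{-3}\quad\text{a.e.},\tag{3.1}$$
$$|[\gamma]_p|^2+2a\,[\gamma]_p\cdot[v]_p\ge4\theta^2+8a\omega\theta\quad\text{for all }p\in F_\theta.\tag{3.2}$$

These inequalities are affine in $a$ and hold at $a=0$, so they persist when $a$ decreases. It follows that $\mathcal T(\gamma,\theta)$ is a convex cone. It contains $(0,-1)$.

**Lemma 3.3.** *If $(v,\omega)\in\mathcal T(\gamma,\theta)$, there are $z_a\in U$ such that, as $a\downarrow0$,*
$$\|z_a-\gamma-av\|_{W^{2,\infty}}=O(a^2),\qquad\Delta(z_a)\ge\theta+a\omega-O(a^2).$$

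*Proof.* The map
$$\tau(a,q)=\frac{\gamma'+av'+q}{|\gamma'+av'+q|}$$
is smooth from a neighborhood of $0$ in $\mathbb R\times\mathbb R^d$ into $W^{1,\infty}$. At $0$ we have $\partial_a\tau=v'$ and $\partial_q\tau=P$.

For an arc, put $q(a)=0$. For a loop, $\int_J\gamma'=\int_Jv'=0$, so (2.3) and the implicit function theorem give $q(a)=O(a^2)$ with $\int_J\tau(a,q(a))=0$. The curve
$$z_a(s)=\gamma(0)+av(0)+\int_0^s\tau(a,q(a))$$
belongs to $U$ and satisfies the first estimate.

By (3.1) and (3.2),
$$|z_a''|^2\le(\theta+a\omega)^{-2}+O(a^2),\qquad |[z_a]_p|^2\ge4(\theta+a\omega)^2-O(a^2)\ \text{ on }F_\theta.$$
Apply Lemma 2.2(c) with $\rho=\theta+a\omega-Ka^2$, for $K$ large, and $\varepsilon=\pi(\theta-\rho)_+=O(a)$. □

**Lemma 3.4.** *There is $\Lambda=\Lambda(\theta_0,d)\ge1$ with the following property. Let $\rho\in[\theta_0,2]$ and $\eta\in R_\rho$, and put $w=\eta-\gamma$ and $b=\|w'\|^2$. Then there is $e\in W^{2,\infty}$ such that*
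$$\Big(w+e,\ \rho-\theta-\Lambda\big(b+(\rho-\theta)^2\big)\Big)\in\mathcal T(\gamma,\theta),\tag{3.3}$$
$$\|e\|_\infty+\|\gamma''\cdot e''\|_\infty\le Cb,\qquad\|e\|_H\le C\|w\|_H^2.\tag{3.4}$$

*Proof.* Put $g=\frac12|w'|^2$ and $e=e(g,0)$. Since $|\eta'|=|\gamma'|=1$, we have $\gamma'\cdot w'=-g$. Hence $v=w+e$ belongs to $V_\gamma$.

Lemma 3.1 gives $\|e\|_\infty+\|e''-g'\gamma'\|_\infty\le Cb$. The term $g'\gamma'=(w'\cdot w'')\gamma'$ is orthogonal to $\gamma''$, and its $L^2$ norm is at most $C\|w\|_H^2$. This proves (3.4).

Next,
$$|\gamma''|^2+2\gamma''\cdot v''=|\eta''|^2-|w''|^2+2\gamma''\cdot e''\le\rho^{-2}+Cb,$$
and $\rho^{-2}\le\theta^{-2}-2(\rho-\theta)\theta^{-3}+C(\rho-\theta)^2$. For $p\in F_\theta$, we have $|[w]_p|^2\le b$ and $|[\gamma]_p|\le1$, so Lemma 2.2(b) gives
$$\begin{aligned}|[\gamma]_p|^2+2[\gamma]_p\cdot[v]_p&=|[\eta]_p|^2-|[w]_p|^2+2[\gamma]_p\cdot[e]_p\\&\ge4\theta^2+8\theta(\rho-\theta)-C\big(b+(\rho-\theta)^2\big).\end{aligned}$$
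For $\Lambda$ large, these are (3.1) and (3.2) with $a=1$ for the pair in (3.3). □

## 4. Constraint qualification

From now on $\theta\in[\theta_0,1]$. A rod $\gamma\in R_\theta$ is *loose* if $(v,1)\in\mathcal T(\gamma,\theta)$ for some $v$, and *taut* otherwise. Looseness plays the role of hypothesis (H2) in [1]. We measure it by
$$\delta(\gamma,\theta)=\sup\Big\{\rho-\theta-\Lambda\big(\|\eta'-\gamma'\|^2+(\rho-\theta)^2\big):\ \rho\in[\theta_0,2],\ \eta\in R_\rho\Big\}\in[0,2].$$
This is a Lipschitz function of $\gamma'\in L^2$. By (2.1), $\delta(\cdot,\theta)$ is uniformly continuous on $R_\theta$ for the $L^2$ distance.

**Proposition 4.1.** *For $\gamma\in R_\theta$, the following are equivalent.*

(a) *$\gamma$ is loose.*

(b) *There are $c>0$ and $z_a\in U$ with $\|z_a'-\gamma'\|=O(a)$ and $\Delta(z_a)\ge\theta+ca$ for small $a>0$.*

(c) *$\delta(\gamma,\theta)>0$.*

*In that case there is $\bar v$ such that*
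$$\big(\bar v,\tfrac12\delta(\gamma,\theta)\big)\in\mathcal T(\gamma,\theta),\qquad\|\bar v\|_H\le C.\tag{4.1}$$

*Proof.* Lemma 3.3 shows that (a) implies (b). Taking $(\eta,\rho)=(z_a,\theta+ca)$ shows that (b) implies (c).

Assume (c). Choose $(\eta,\rho)$ achieving at least half of the supremum, and translate $\eta$ so that $\eta(0)=\gamma(0)$. Then $\|\eta-\gamma\|_H\le C$. Since $(0,-1)\in\mathcal T(\gamma,\theta)$, Lemma 3.4 gives (4.1) with $\bar v=w+e$. This implies (a). □

So a taut rod has thickness exactly $\theta$, and its thickness cannot be increased to first order. The round circle with $\theta=1/2\pi$ is an example.

**Proposition 4.2.** *Every arc $\gamma\in R_\theta$ is loose, and $\delta(\gamma,\theta)\ge\delta_0:=\theta_0^4/(8\Lambda)$.*

*Proof.* For $0<a\le1$, put $z_a(s)=(1+a)\gamma\big(s/(1+a)\big)$. By (1.2), $z_a\in R_{(1+a)\theta}$, and $|z_a'-\gamma'|\le a/\theta_0$. Hence $\delta(\gamma,\theta)\ge a\theta_0-2\Lambda a^2\theta_0^{-2}$. Take $a=\theta_0^3/(4\Lambda)$. □

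**Proposition 4.3.** *There is an absolute constant $c_0>0$ such that every loop $\gamma\in R_\theta$ with $\theta E(\gamma)^2\le c_0$ is loose.*

*Proof.* Put $L=1/\theta$ and $\Gamma(s)=L\gamma(s/L)$ on $\mathbb R/L\mathbb Z$, with unit tangent $\tau=\Gamma'$. Then $|\Gamma''|\le1$, and $|[\Gamma]_p|\ge2$ for $|p|\ge\pi$. Put $n=\|\gamma''\|$ and $\varepsilon=n/\sqrt L$. Wirtinger's inequality gives $n\ge2\pi$, and
$$\int_0^L|\Gamma''|^2=\varepsilon^2,\qquad\int_0^L|\Gamma''|\le n,\qquad n\varepsilon\le2\sqrt{c_0}.$$
Each smallness condition below holds once $n\varepsilon$ is less than an absolute constant.

**Step 1. A field that separates strands.** For $x\in\mathbb R^d$, put $y=\Gamma(s)-x$, $D=1+|y|^2$ and
$$X(x)=-\int_0^L\frac yD\,\mathrm ds.$$
Cut the loop into at most $n+1$ pieces of total curvature at most $1$. On each piece, the coordinate of $\Gamma$ along the initial tangent increases at a rate greater than $1/2$. Thus $\int_0^LD^{-1}\le2\pi(n+1)\le8n$. Consequently, for an absolute constant $C_0$,
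$$|X|\le\sqrt{8nL},\qquad|\nabla X|+|\nabla^2X|\le C_0n.\tag{4.2}$$

Let $\nu$ be a unit vector. Put $S=2\nu\otimes\nu-\mathrm{Id}$, $c=\tau\cdot\nu$ and $y^\perp=y-(y\cdot\tau)\tau$. Differentiation shows that
$$\frac1D-\frac{2(y\cdot\nu)^2}{D^2}=\frac{\mathrm d}{\mathrm ds}\Big(\frac{\tau\cdot Sy}D\Big)-\frac{\Gamma''\cdot Sy}D+2\,\frac{(1-c^2)(1+|y^\perp|^2)-(y^\perp\cdot\nu)^2}{D^2}.$$
We have $(y^\perp\cdot\nu)^2\le(1-c^2)|y^\perp|^2$ and $|Sy|\le\sqrt D$. Integrating over the loop and using the Cauchy–Schwarz inequality, we obtain
$$\nu\cdot\nabla X(x)\nu\ge2\int_0^L\frac{1-c^2}{D^2}\,\mathrm ds-\varepsilon\sqrt{8n}.\tag{4.3}$$

**Step 2. Contact pairs.** Suppose that $|p|\ge\pi$ and $|[\Gamma]_p|=2$. Along an interval of length $\pi$, the tangent varies by at most $\varepsilon\sqrt\pi$, so the chord of that interval is longer than $2$. Hence $|p|>\pi$, and $p$ is a local minimum of the chord length. It follows that $\nu=[\Gamma]_p/2$ is orthogonal to $\tau(s_1)$.

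For $x$ on the chord and $|s-s_1|\le1$, we have $D\le10$ and $|c|\le\varepsilon$. By (4.3),
$$\nu\cdot\nabla X(x)\nu\ge\frac{1-\varepsilon^2}{25}-\varepsilon\sqrt{8n}\ge\frac1{30}.$$
Integration along the chord gives
$$[X\circ\Gamma]_p\cdot[\Gamma]_p\ge\tfrac4{30}.\tag{4.4}$$

**Step 3. The deformation.** Put $Y(s)=\int_{-1/2}^{1/2}\Gamma(s+r)\,\mathrm dr-\Gamma(s)$. Then $|Y|$, $|Y'|$ and $|Y''+\Gamma''|$ are at most $\varepsilon$. Let $B=C_0n+1$ and $m=3B+1$. We may assume that $m\varepsilon\le10^{-3}$. Set
$$v=X\circ\Gamma+mY,\qquad\Gamma_a=\Gamma+av.$$
By (4.2), $|v'|\le B$ and $|v''+m\Gamma''|\le B$. For small $a$, the curvature of $\Gamma_a$ is therefore at most
$$\frac{|\Gamma_a''|}{|\Gamma_a'|^2}\le\frac{1-am+aB}{(1-aB)^2}=1-a+O(a^2).$$

By (4.4), $[v]_p\cdot[\Gamma]_p\ge\frac4{30}-4m\varepsilon>\frac18$ at contact pairs. The bound $\frac18$ persists in a neighborhood of these pairs, and outside that neighborhood the chords with $|p|\ge\pi$ exceed $2$ by a fixed amount. Thus $|[\Gamma_a]_p|^2\ge4+a/4$ for all $|p|\ge\pi$ and small $a$. With $\rho_a=1+a/40$, the curvature of $\Gamma_a$ is at most $1/\rho_a$, and these chords are at least $2\rho_a$.

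The length of $\Gamma_a$ is $L_a=L+a\int\tau\cdot v'+O(a^2)$, and
$$\int_0^L\tau\cdot v'=-\int_0^L\Gamma''\cdot(X\circ\Gamma)+m\int_0^L\tau\cdot Y'\le L\big(\varepsilon\sqrt{8n}+m\varepsilon\big)\le\frac L{100}.$$
Reparametrize $\Gamma_a$ by arclength, which changes parameter distances by $O(a)$, and rescale it to length one. The resulting $z_a\in U$ satisfies $\|z_a'-\gamma'\|_\infty=O(a)$. By Lemma 2.2(c),
$$\Delta(z_a)\ge\frac{\rho_a}{L_a}-O(a^2)\ge\theta\Big(1+\frac a{40}-\frac a{100}\Big)-O(a^2).$$
So Proposition 4.1(b) holds. □

## 5. Prox-regularity of the feasible set

Define $\Phi$ on $L^2$ by $\Phi=E$ on $R_\theta$ and $\Phi=+\infty$ elsewhere. Subgradients of $\Phi$ are taken in $L^2$, and normals to $R_\theta$ are taken in $H$.

**Theorem 5.1.** *Let $\gamma\in R_\theta$ be loose and $\delta=\delta(\gamma,\theta)$. Let $\eta\in R_\theta$ and $w=\eta-\gamma$. For every $\xi\in N(R_\theta;\gamma)$,*
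$$\langle\xi,w\rangle_H\le\frac C\delta\|\xi\|_H\|w\|_H^2.\tag{5.1}$$
*For every $\zeta\in\partial\Phi(\gamma)$,*
$$E(\eta)\ge E(\gamma)+\langle\zeta,w\rangle+\frac12\|w''\|^2-\frac C\delta(1+\|\zeta\|)\|w'\|^2,\tag{5.2}$$
$$E(\eta)\ge E(\gamma)+\langle\zeta,w\rangle+\frac14\|w''\|^2-\frac C{\delta^2}(1+\|\zeta\|^2)\|w\|^2.\tag{5.3}$$

*Proof.* Let $\ell$ be either of the functionals
$$\ell_1(v)=-\langle\xi,v\rangle_H,\qquad\ell_2(v)=\langle\gamma'',v''\rangle-\langle\zeta,v\rangle.$$
If $(v,\omega)\in\mathcal T(\gamma,\theta)$ with $\omega>0$, the curves $z_a$ of Lemma 3.3 lie in $R_\theta$ for small $a$. Inserting them in the proximal inequality and letting $a\downarrow0$ gives $\ell(v)\ge0$. By adding a vanishing multiple of the pair (4.1), we get
$$\ell(v)\ge0\quad\text{whenever }(v,0)\in\mathcal T(\gamma,\theta).\tag{5.4}$$

Apply Lemma 3.4 with $\rho=\theta$, and add $2\Lambda b/\delta$ times the pair (4.1). The second component of the sum is zero, so
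$$\ell(w)\ge-\ell(e)-\frac{2\Lambda b}\delta\,\ell(\bar v).$$
For $\ell_1$, this gives (5.1), by (3.4), (4.1) and $\delta\le2$.

For $\ell_2$, the same estimates give $|\ell_2(e)|\le C(1+\|\zeta\|)b$ and $|\ell_2(\bar v)|\le C(1+\|\zeta\|)$. Since
$$\ell_2(w)=E(\eta)-E(\gamma)-\tfrac12\|w''\|^2-\langle\zeta,w\rangle,$$
we obtain (5.2). Finally, (5.3) follows from (5.2), (2.1) and Young's inequality. □

**Theorem 5.2.**

(a) *For arcs, there is $r=r(\theta_0,d)>0$ such that $R_\theta$ is $r$-prox-regular in $H$ for every $\theta\in[\theta_0,1]$.*

(b) *For loops, $R_\theta$ is prox-regular in $H$ at every loose rod, and in particular at every $\gamma\in R_\theta$ with $\theta E(\gamma)^2\le c_0$.*

*Proof.* For (a), combine (5.1) with Proposition 4.2. For (b), combine it with the continuity of $\delta(\cdot,\theta)$ and Proposition 4.3. □

**Remark 5.3.** Assertion (a) is false in $L^2$, so (1.3) cannot be handled by Theorem 2.1. Let $\gamma(s)=(s-\frac12)e_1$ and $0<a<1$. If $(1-a)\gamma$ had a unique $L^2$-nearest point in $R_\theta$, symmetry would force this point to be $\gamma$. An integration by parts would then give
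$$\frac a2\int_0^1s(1-s)|\eta'-\gamma'|^2\,\mathrm ds\le\|\eta-\gamma\|^2\quad\text{for all }\eta\in R_\theta.$$
Take a planar $\eta$ with $\eta(0)=\gamma(0)$ and tangent angle $k^{-2}\cos ks$. As $k\to\infty$, the left side is of order $k^{-4}$ and the right side is $O(k^{-6})$, a contradiction.

## 6. Concept of solution

In Sections 6–8 the thickness $\theta\in\,]0,1]$ is fixed, and we write $\delta(\gamma)=\delta(\gamma,\theta)$. The force $f:[0,\infty[\,\times R_\theta\to L^2$ is measurable in $t$ and satisfies
$$\|f(t,\gamma)\|\le\beta(t),\qquad\|f(t,\gamma)-f(t,\eta)\|\le l(t)\|\gamma-\eta\|,\tag{6.1}$$
where $\beta\in L^2_{\rm loc}([0,\infty[)$ and $l\in L^1_{\rm loc}([0,\infty[)$.

**Definition 6.1.** Let $I$ be an interval with least element $0$. A *solution* of (1.3) on $I$ with initial value $u_0$ is a map $u\in H^1_{\rm loc}(I;L^2)$ such that:

(a) $u(0)=u_0$, and $u(t)\in R_\theta$ for all $t\in I$;

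(b) $\zeta(t):=-\dot u(t)-f(t,u(t))\in\partial\Phi(u(t))$ for a.e. $t\in I$.

By Section 2.2, a solution is continuous with values in $C^1$. In particular, a loop in $\mathbb R^3$ keeps its knot type. Section 9.1 expresses (b) as a balance of forces.

## 7. Existence result

We use a catching-up algorithm in which the projection is replaced by the proximal map of $\Phi$. Given $T>0$ and $h=T/n$, put $t_i=ih$ and choose
$$u_{i+1}\in\operatorname*{argmin}_{\eta\in R_\theta}\Big\{E(\eta)+\frac1{2h}\|\eta-u_i+y_i\|^2\Big\},\qquad y_i=\int_{t_i}^{t_{i+1}}f(t,u_i)\,\mathrm dt.\tag{7.1}$$
Minimizers exist by Section 2.2. On $]t_i,t_{i+1}]$, put $\bar u_h=u_{i+1}$ and $\underline u_h=u_i$.

**Theorem 7.1.** *Assume (6.1). Let $u_0\in R_\theta$ and $M=E(u_0)+\frac12\int_0^T\beta^2$. Suppose that one of the following holds:*

(i) *the rod is an arc;*

(ii) *the rod is a loop and $\theta M^2\le c_0$;*

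(iii) *$u_0$ is loose, and $T$ is small enough in terms of $\theta$, $d$, a positive lower bound for $\delta(u_0)$ and an upper bound for $\int_0^T\beta^2$.*

*Then (1.3) has a solution $u$ on $[0,T]$ with initial value $u_0$, and all its values are loose. For a constant $K$ independent of $h$, one has $\sup_t\|\bar u_h(t)-u(t)\|\le K\sqrt h$. Moreover,*
$$E(u(t))+\frac12\int_0^t\|\zeta\|^2\le E(u_0)+\frac12\int_0^t\beta^2\quad\text{for all }t\in[0,T].\tag{7.2}$$

*Proof.* Throughout, $K$ denotes constants independent of the time steps.

**Step 1. Estimates.** On $]t_i,t_{i+1}]$, put $\zeta_h=-(u_{i+1}-u_i+y_i)/h$. Minimality gives $\zeta_h\in\partial\Phi(\bar u_h)$. Comparing with $\eta=u_i$ in (7.1) and summing, we get
$$E(u_j)+\frac12\int_0^{t_j}\|\zeta_h\|^2\le E(u_0)+\frac12\int_0^{t_j}\beta^2\le M.\tag{7.3}$$
So $g_h=\|\zeta_h\|+\beta$ is bounded in $L^2(0,T)$. Define
$$u_h(t)=u_0-\int_0^t\big(\zeta_h(s)+f(s,\underline u_h(s))\big)\,\mathrm ds.$$
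Then $u_h(t_i)=u_i$. On $]t_i,t_{i+1}]$, both $\|u_h-\bar u_h\|$ and $\|u_h-\underline u_h\|$ are at most $\varepsilon_h:=\int_{t_i}^{t_{i+1}}g_h$. By the Cauchy–Schwarz inequality,
$$\sup\varepsilon_h\le K\sqrt h,\qquad\|\varepsilon_h\|_{L^2(0,T)}\le Kh.\tag{7.4}$$

We claim that $\delta(\bar u_h(t))\ge\delta_*>0$, uniformly in $h$ and $t$. In case (i), this is Proposition 4.2. In case (ii), the set $\{\gamma\in R_\theta:E(\gamma)\le M\}$ is $C^1$-compact up to translations, and $\delta$ is continuous and positive on it by Proposition 4.3. In case (iii), we have $E(u_0)\le1/(2\theta^2)$ and $\|\bar u_h(t)-u_0\|\le\sqrt T\,\|g_h\|_{L^2(0,T)}$, so the uniform continuity of $\delta$ proves the claim.

**Step 2. Convergence.** Let $h,k$ be two time steps. Write (5.3) at $\bar u_h$ and at $\bar u_k$, and add:
$$\langle\zeta_h-\zeta_k,\bar u_h-\bar u_k\rangle\ge-K(1+g_h^2+g_k^2)\|\bar u_h-\bar u_k\|^2.$$
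Together with (6.1), this gives, almost everywhere,
$$\frac{\mathrm d}{\mathrm dt}\|u_h-u_k\|^2\le K(1+l+g_h^2+g_k^2)\big(\|u_h-u_k\|^2+\varepsilon_h^2+\varepsilon_k^2\big)+2(g_h+g_k)(\varepsilon_h+\varepsilon_k).$$
The coefficient $1+l+g_h^2+g_k^2$ is bounded in $L^1(0,T)$. By (7.4) and Gronwall's lemma,
$$\sup_t\|u_h(t)-u_k(t)\|^2\le K(h+k).$$
Hence $u_h$, $\bar u_h$ and $\underline u_h$ converge uniformly, at the stated rate, to some $u\in H^1(0,T;L^2)$. Its values lie in $R_\theta$ and satisfy $\delta\ge\delta_*$. Moreover, $\zeta_h\rightharpoonup\zeta=-\dot u-f(\cdot,u)$ in $L^2(0,T;L^2)$. Inequality (7.2) follows from (7.3) by lower semicontinuity.

**Step 3. The inclusion.** Write $\zeta_j,\bar u_j$ for the functions with step $T/j$. By Mazur's lemma, there are finite convex combinations $\sum_{j\ge n}\alpha_{nj}\zeta_j$ converging to $\zeta$ for a.e. $t$. The functions $a_n=\sum_j\alpha_{nj}\|\zeta_j\|^2$ are bounded in $L^1(0,T)$. By Fatou's lemma, $a(t)=\liminf a_n(t)$ is finite for a.e. $t$.

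Fix a $t$ with both properties, and let $\eta\in R_\theta$. By (5.3),
$$E(\eta)\ge E(\bar u_j)+\langle\zeta_j,\eta-\bar u_j\rangle-K(1+\|\zeta_j\|^2)\|\eta-\bar u_j\|^2.$$
Average with the weights $\alpha_{nj}$, and pass to the limit along a subsequence on which $a_n(t)\to a(t)$. Since $\sup_{j\ge n}\|\bar u_j(t)-u(t)\|\to0$ and $E$ is lower semicontinuous,
$$E(\eta)\ge E(u(t))+\langle\zeta(t),\eta-u(t)\rangle-K(1+a(t))\|\eta-u(t)\|^2.$$
Thus $\zeta(t)\in\partial\Phi(u(t))$. □

The interpolation $u_h$ and the use of Mazur's lemma follow [1]. The idea that an error quadratic in the subgradient still allows a Gronwall argument comes from Degiovanni, Marino and Tosques [5]; see also Marcellin and Thibault [12]. What is new here is that self-contact satisfies such an inequality.

## 8. Uniqueness and solutions on a non-compact interval

**Theorem 8.1.** *Assume (6.1). Let $u_1,u_2$ be solutions on $[0,T]$ with $\delta(u_i(t))\ge\delta_*>0$, and put $w=u_1-u_2$. Then*
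$$\|w(t)\|^2+\int_0^t\|w''\|^2\le\|w(0)\|^2\exp\int_0^t\Big(2l+\frac C{\delta_*^2}\big(1+\|\zeta_1\|^2+\|\zeta_2\|^2\big)\Big).\tag{8.1}$$
*Moreover, a solution whose values are all loose coincides with any other solution having the same initial value, on their common interval.*

*Proof.* Adding (5.3) at $u_1(t)$ and at $u_2(t)$ gives
$$\langle\zeta_1-\zeta_2,w\rangle\ge\tfrac12\|w''\|^2-C\delta_*^{-2}\big(1+\|\zeta_1\|^2+\|\zeta_2\|^2\big)\|w\|^2.$$
Also $\frac{\mathrm d}{\mathrm dt}\|w\|^2\le-2\langle\zeta_1-\zeta_2,w\rangle+2l\|w\|^2$. Since $\zeta_i\in L^2(0,T;L^2)$, Gronwall's lemma gives (8.1).

For the last assertion, suppose that the two solutions agree on $[0,t_1]$, where $t_1$ is not the right end of their common interval. Their value at $t_1$ is loose. By continuity, $\delta$ is bounded below along both for some time after $t_1$, and (8.1) shows that they agree during that time. Hence they agree throughout. □

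**Theorem 8.2.** *Assume (6.1), and let $u_0\in R_\theta$ be loose. There are $T^*\in\,]0,\infty]$ and a solution $u$ on $[0,T^*[$ with initial value $u_0$ and loose values, with the following properties.*

(a) *It is the only solution on $[0,T^*[$ with initial value $u_0$, and it satisfies (7.2) between any two times.*

(b) *If $T^*<\infty$, then $u(t)$ converges in $C^1$ to a taut rod as $t\uparrow T^*$.*

(c) *For arcs, every $u_0\in R_\theta$ is allowed, and $T^*=\infty$.*

(d) *For loops, $T^*>T$ whenever $\theta\big(E(u_0)+\frac12\int_0^T\beta^2\big)^2\le c_0$.*

*In particular, if $f=0$, every injective loop $u_0\in U$ generates a unique global solution for each $0<\theta\le\min\{\Delta(u_0),\,c_0E(u_0)^{-2}\}$.*

*Proof.* Theorems 7.1(iii) and 8.1 give a maximal solution with loose values, defined on some $[0,T^*[$, and its uniqueness. On a compact subinterval, $\delta(u(t))$ is bounded below, so the existence time in Theorem 7.1(iii) is uniform. Restarting finitely many times and using uniqueness gives (7.2) between any two times.

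If $T^*<\infty$, then $\dot u\in L^2(0,T^*;L^2)$. So $u(t)$ converges in $L^2$, hence in $C^1$, to an element of $R_\theta$. This limit is taut, for otherwise the solution could be continued. Its energy is at most $E(u_0)+\frac12\int_0^{T^*}\beta^2$. The remaining assertions now follow from Propositions 4.2 and 4.3. □

**Corollary 8.3.** *Let $f=0$, and let $u_0\in R_\theta$ be an arc, or a loop with $\theta E(u_0)^2\le c_0$. Every sequence $t_n\to\infty$ has a subsequence along which $u(t_n)$ converges in $H$ to an equilibrium, that is, a rod $\gamma$ with $0\in\partial\Phi(\gamma)$.*

*Proof.* The energy decreases to a limit $E_\infty$, and $\int_0^\infty\|\dot u\|^2<\infty$. As in Step 1 above, $\delta(u(t))$ is bounded below. Since $\Phi$ is translation invariant, its subgradients have mean zero, and the center of mass is constant. We may therefore assume that $u(t_n)\to\gamma$ in $C^1$ and weakly in $H$. Then $E(\gamma)\le E_\infty$.

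Choose $t_n'\in[t_n,t_n+1]$ at which the inclusion holds and such that $\|\dot u(t_n')\|\to0$. Then $u(t_n')\to\gamma$ in $L^2$, and (5.3) gives
$$E(\eta)\ge E_\infty-K\|\eta-\gamma\|^2\quad\text{for all }\eta\in R_\theta.$$
Taking $\eta=\gamma$ shows that $E(\gamma)=E_\infty$. Hence $0\in\partial\Phi(\gamma)$, and the convergence is strong in $H$. □

## 9. Applications

### 9.1. The complementarity system

**Theorem 9.1.** *Let $\gamma\in R_\theta$ be loose and $\zeta\in L^2$. Then $\zeta\in\partial\Phi(\gamma)$ if and only if there are $\lambda,\mathcal N\in L^\infty(J)$ and a Radon measure $\sigma$ on $F_\theta$ such that*
$$\langle\zeta,v\rangle=\int_J(1+\lambda)\,\gamma''\cdot v''+\int_J\mathcal N\,\gamma'\cdot v'-\int_{F_\theta}[\gamma]_p\cdot[v]_p\,\mathrm d\sigma(p)\quad\text{for all }v\in H,\tag{9.1}$$
$$0\le\lambda\ \perp\ \theta^{-2}-|\gamma''|^2\ge0,\qquad0\le\sigma\ \perp\ |[\gamma]_p|^2-4\theta^2\ge0.\tag{9.2}$$
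*In that case $\gamma\in W^{3,\infty}$, and the multipliers can be chosen so that*
$$\|\gamma'''\|_\infty+\|\lambda\|_\infty+\|\mathcal N\|_\infty+\sigma(F_\theta)\le C\,\frac{1+\|\zeta\|}{\delta(\gamma,\theta)}.\tag{9.3}$$

*Proof.* **Sufficiency.** Take $v=w=\eta-\gamma$ in (9.1), with $\eta\in R_\theta$. By (9.2), we have $\lambda\,\gamma''\cdot w''\le0$ a.e., and $-2[\gamma]_p\cdot[w]_p\le|[w]_p|^2$ for $\sigma$-a.e. $p$. Also $\gamma'\cdot w'=-\frac12|w'|^2$. Hence, for some $K$ independent of $\eta$,
$$\langle\zeta,w\rangle\le E(\eta)-E(\gamma)-\tfrac12\|w''\|^2+K\|w'\|^2.$$
By (2.1), $\zeta\in\partial\Phi(\gamma)$.

**Necessity.** Let $K$ now denote quantities bounded as on the right of (9.3). For $v\in V_\gamma$, put
$$G_1(v)=|\gamma''|^2+2\gamma''\cdot v''-\theta^{-2}\in L^\infty(J),$$
$$G_2(v)=4\theta^2-|[\gamma]|^2-2[\gamma]\cdot[v]\in C(F_\theta).$$
By (5.4), $v=0$ minimizes $\ell_2$ subject to $G_1\le0$ and $G_2\le0$. By (4.1), there is $a>0$ with $G_1(a\bar v)\le-a\delta\theta^{-3}$ and $G_2(a\bar v)\le-4a\delta\theta$.

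This is Slater's condition. The multiplier theorem for convex programs [11, Sect. 8.3] therefore gives a positive functional $\lambda\in(L^\infty)^*$ and a positive measure $\sigma$ such that
$$\ell_2(v)+\tfrac12\lambda(G_1(v))+\tfrac12\int G_2(v)\,\mathrm d\sigma\ge0\quad\text{for all }v\in V_\gamma.$$
The choice $v=a\bar v$ gives $\lambda(1)+\sigma(F_\theta)\le K$. The choice $v=0$ gives $\lambda(G_1(0))=\int G_2(0)\,\mathrm d\sigma=0$. By linearity,
$$\ell_2(v)+\lambda(\gamma''\cdot v'')-\int[\gamma]\cdot[v]\,\mathrm d\sigma=0\quad\text{for all }v\in V_\gamma.\tag{9.4}$$

Next we show that $\lambda$ is a function. For $\varphi\in L^\infty$, insert $v=e(0,\varphi)$ in (9.4). Lemma 3.1 gives $|\lambda(\varphi|\gamma''|^2)|\le K\|\varphi\|_1$. Positivity and $\lambda(G_1(0))=0$ imply $\lambda(\varphi|\gamma''|^2)=\theta^{-2}\lambda(\varphi)$. Thus $\lambda$ is represented by a function with $\|\lambda\|_\infty\le K$, and (9.2) holds.

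Let $\tilde\ell(v)$ denote the left side of (9.4), for arbitrary $v\in W^{2,\infty}$. With $g=\gamma'\cdot v'$, we have $v-e(g,0)\in V_\gamma$. Hence
$$|\tilde\ell(v)|=|\tilde\ell(e(g,0))|\le K\|g\|_1.$$
By the Hahn–Banach theorem, $\tilde\ell(v)=-\int\mathcal N\,\gamma'\cdot v'$ with $\|\mathcal N\|_\infty\le K$. Density gives (9.1).

Finally, put $m=(1+\lambda)\gamma''$. Applying (9.1) to $v-v(0)$ gives $|\int m\cdot v''|\le K\|v'\|_1$, so $m$ is $K$-Lipschitz. By (9.2), $\gamma''(s)$ is the projection of $m(s)$ on the ball of radius $1/\theta$. Hence $\gamma''$ is $K$-Lipschitz as well. □

As long as the rod is loose, (1.3) is therefore equivalent to the following equation holding weakly for a.e. $t$, with multipliers satisfying (9.2):
$$\dot u+\big((1+\lambda)u''\big)''-(\mathcal Nu')'+f(t,u)=\int_{F_\theta}[u]_p\,(\boldsymbol\delta_{s_1}-\boldsymbol\delta_{s_2})\,\mathrm d\sigma(p).$$
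Here $\boldsymbol\delta_s$ is the Dirac mass at $s$, $\mathcal N$ is the multiplier for inextensibility, $\lambda u''$ is the reaction to the curvature bound, and $\sigma$ is the contact pressure. By (9.3), $\int_0^T\|u'''(t)\|_\infty^2\,\mathrm dt<\infty$ for every $T<T^*$.

### 9.2. A discontinuous sweeping process

We now let the thickness of an arc vary in time, as for a swelling fibre.

**Proposition 9.2.** *For arcs, there is $\kappa=\kappa(\theta_0,d)$ such that the Hausdorff distance in $H$ between $R_\theta$ and $R_\rho$ is at most $\kappa|\rho-\theta|$ for all $\theta,\rho\in[\theta_0,1]$.*

*Proof.* Let $\theta<\rho$ and $\gamma\in R_\theta$. Put $\kappa=4C/\delta_0$, with $C$ from (4.1). The function $\chi=(\rho-\Delta)_+$ is lower semicontinuous on the closed set $R_\theta\subset H$. Ekeland's principle gives $\bar\gamma\in R_\theta$ that minimizes $\chi+\kappa^{-1}\|\cdot-\bar\gamma\|_H$ and satisfies
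$$\|\bar\gamma-\gamma\|_H\le\kappa\chi(\gamma)\le\kappa(\rho-\theta).$$
Suppose that $\Delta(\bar\gamma)<\rho$. Apply Proposition 4.2, (4.1) and Lemma 3.3 at $(\bar\gamma,\Delta(\bar\gamma))$. We obtain $z_a\in R_\theta$ with
$$\chi(z_a)+\kappa^{-1}\|z_a-\bar\gamma\|_H\le\chi(\bar\gamma)-\tfrac12a\delta_0+\tfrac14a\delta_0+O(a^2),$$
contradicting minimality. So $\bar\gamma\in R_\rho$. Since $R_\rho\subset R_\theta$, the proof is complete. □

**Theorem 9.3.** *Consider arcs, and let $r,\kappa$ be as in Theorem 5.2 and Proposition 9.2. Let $\theta:[0,T]\to[\theta_0,1]$ be right continuous and of bounded variation, with $\sup_t|\theta(t)-\theta(t^-)|<r/(2\kappa)$. Let $f:[0,T]\times H\to H$ be as in Theorem 2.1. For each $u_0\in R_{\theta(0)}$, the problem*
$$-\mathrm du\in N(R_{\theta(t)};u(t))+f(t,u(t)),\qquad u(0)=u_0,$$
*has exactly one right continuous solution of bounded variation in $H$ with $\sup_t\|u(t)-u(t^-)\|_H<r/2$. Moreover, $u(t)$ is the $H$-projection of $u(t^-)$ on $R_{\theta(t)}$.*

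*Proof.* Apply Theorem 2.1 with $\mu=\kappa|\mathrm d\theta|$. □

For example, $f$ may be the $H$-gradient of $E$, which describes a strongly damped elastic rod. This map is the identity minus a compact operator. It does not satisfy the compact growth condition of Edmond and Thibault [6], so the removal of that condition in [1] is needed here.

## 10. Concluding remarks

For free-ended rods and for non-taut loops, self-contact is a prox-regular constraint, and the elastic flow subject to it is well posed. Both facts come from one estimate, Lemma 3.4.

We have not determined whether a thick loop can become taut in finite time, nor whether uniqueness survives if it does. Uniqueness is asserted for the motion, and not for the multipliers. Twist, friction and inertia have not been considered.
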